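# Deterministic Quasi-Polynomial Approximation of the Most Expected Winner over Arbitrary Partial Orders under Plurality, Veto, and Borda

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters report partial orders, the *Most Expected Winner* (MEW) is the candidate with the largest expected score over uniformly random completions. Exact expected scores are #P-hard to compute. They can be estimated by sampling, but the outcome of the election then depends on coin tosses.

We show that randomness can be avoided. For $n$ voters with arbitrary partial orders over $m$ candidates, we compute every expected plurality, veto, and Borda score within a factor $1\pm\varepsilon$ in deterministic time $n\exp((\varepsilon^{-1}\log m)^{O(1)})$, and so find a $(1-\varepsilon)$-approximate MEW. For fixed $\varepsilon$, the time remains quasi-polynomial under $k$-approval with $\min(k,m-k)$ polylogarithmic, and under Thurstone–Mosteller priors with polylogarithmically bounded means. Covering $k$-approval for all $k$ would derandomize the approximate counting of linear extensions in quasi-polynomial time. Our solver runs a random walk on utilities whose noise has only bounded independence. We analyze it through a signed coupling with true Gaussian noise.

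## 1 Introduction

A positional scoring rule elects a winner from complete rankings. Voters often supply only partial orders, and each partial order stands for many possible rankings. Ping and Stoyanovich [23] proposed electing the *Most Expected Winner* (MEW), whose score is largest on average over these completions.

They showed that computing expected scores is intractable under plurality, veto, and $k$-approval. Their exact solvers run in polynomial time for special ballots, such as partitions and partial chains, and take exponential time in general. They left approximate solvers for the general case as future work.

One such solver is immediate: sample completions with a Markov chain [5, 15] and average the scores. Its guarantee holds only with high probability, and the electorate has to trust the source of its random bits. This paper asks whether a deterministic solver can offer a guarantee for every candidate on every input.

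**Example 1.** Let a voter report $\nu=\{a\succ c,\ a\succ d,\ b\succ d\}$. The completions are $abcd$, $abdc$, $acbd$, $bacd$, and $badc$. The expected plurality scores of $a$ and $b$ are $3/5$ and $2/5$, and their expected Borda scores are $13/5$ and $11/5$.

The plurality score of $a$ is the number of completions of $\nu$ with $a$ deleted, divided by the number of completions of $\nu$. For an undominated candidate among $m$, this ratio always lies in $[1/m,1]$. Estimating the two counts within a factor exponential in $m$, or even within a factor $m$, therefore says nothing about the score.

We estimate the rank distribution of each candidate directly, with no assumption on the width, height, or degree of the partial order.

**Contributions and Roadmap.** Section 2 reviews related work, and Section 3 fixes notation.

Section 4 states our *first contribution: a deterministic approximation scheme for expected scores and for the MEW*. For fixed accuracy, it takes quasi-polynomial time under every rule of polylogarithmic *sharpness*, a parameter that measures the steepest drop in the score vector. Plurality, veto, and Borda have sharpness 1. The scheme also handles Thurstone–Mosteller priors with polylogarithmically bounded means.

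Section 5 gives our *second contribution: a reduction that explains the restriction on sharpness*. Estimating $k$-approval scores for arbitrary $k$, even within additive error $1/4$, is at least as hard as counting linear extensions within a factor $1\pm\varepsilon$.

Section 6 presents the solver and our *third contribution: a method for derandomizing a long random walk*. We couple noise of bounded independence with Gaussian noise, using weights that may be negative. The coupling nearly respects every inequality that is a short sum of products. Such inequalities suffice to show that the walk is stable under small changes to its noise.

Section 7 concludes. All proofs are in Appendix A.

## 2 Related Work

*Winners under incomplete preferences.* Earlier semantics include the necessary and possible winners [17] and the most probable winner [1]. The general MEW solver of [23] builds on a dynamic program of Kenig et al. [16] and is exponential in a parameter called cover width. Deterministic estimates of rank probabilities and average ranks appear in [19] and [8]. To our knowledge, they do not achieve a prescribed accuracy in the worst case.

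*Linear extensions.* Counting linear extensions is #P-complete [4] and admits a randomized approximation scheme [9, 15, 5]. Graph entropy gives a deterministic estimate within a factor $2^{O(m)}$ [14]. Exact counting was recently improved to time $O^*(1.89^m)$ by Oka [22] and to $2^{O(m(\log\log m)^2/\sqrt{\log m})}$ by Tandon [25]. Exact counting is the fastest published deterministic route we know to $(1\pm\varepsilon)$-accurate plurality scores for general partial orders.

*Deterministic volume estimation and derandomized chains.* Deterministic volume approximation is provably hard in the oracle model [2]. For explicit polytopes, Barvinok and Rudelson [3] and Tandon [24] obtain exponential approximation factors. Tandon's algorithm, like our analysis, combines low-degree polynomials with Gaussian averaging. Approximation schemes exist for certain truncated polytopes of bounded degree (see [11]). Feng et al. [10] derandomize Markov chains for which one coordinate of a sample can be determined from few random choices. We assume no such locality.

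*Pseudorandomness.* Harsha, Klivans, and Meka [13] fool intersections of regular halfspaces with additive error. This does not suffice here, because we condition on an event whose probability can be $1/m!$. We draw on three earlier ideas: adding noise to a distribution of bounded independence [12], approximating nonnegative functions by simple nonnegative functions [6, 18], and retaining only the local constraints of a coupling [20].

## 3 Preliminaries

### 3.1 Preferences and Preference Models

Let $C$ be a set of $m\ge2$ candidates. For a strict partial order $\nu$ on $C$, let $\Omega(\nu)$ be its set of linear extensions. Rank 1 is the best. The *cone* of $\nu$ is
$$K=\{x\in\mathbb R^C: x_u\ge x_v\text{ whenever }u\succ v\}.$$

The Thurstone–Mosteller model with means $\mu\in\mathbb Q^C$ draws independent utilities $\mathcal N(\mu_v,1)$ and ranks the candidates by decreasing utility. Following the combined profiles of [23], we describe a voter by a pair $(\mu,\nu)$. Her utility vector $Z$ has the law $\mathcal N(\mu,I)$ conditioned on $K$. We write $\Pr(c\to j)$ for the probability that $c$ has rank $j$, and set
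$$F_c(k)=\sum_{j\le k}\Pr(c\to j),\qquad \bar k=\min(k,m-k).$$

Throughout, $L$ is an upper bound on $\|\mu\|_\infty$ for all voters. When $\mu=0$, the ranking is uniform on $\Omega(\nu)$. **Ordinary partial voting profiles are thus the case $L=0$.**

### 3.2 Voting and Winners

A positional scoring rule is a rational vector $r(1)\ge\dots\ge r(m)\ge0$. A voter gives $c$ the expected score $\sum_j r(j)\Pr(c\to j)$. Let $S(c)$ be the sum of these scores over the $n$ voters. An MEW maximizes $S$.

All running times below omit a factor polynomial in the bit length of the numerical inputs.

### 3.3 Gaussian Analysis

We use standard facts from [21]. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. For a function $b$ on this space, $\|b\|$ denotes its $L^2(\gamma)$ norm. Write $b=\sum_j b_j$ for its orthogonal decomposition by Hermite degree, and $b_{\le d}=\sum_{j\le d}b_j$.

For $\rho,\sigma\in(0,1)$ with $\rho^2+\sigma^2=1$, the noise operator is
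$$U_\rho b(x)=\mathbb E_{g\sim\gamma}\,b(\rho x+\sigma g)=\sum_j\rho^jb_j(x).$$
*Hypercontractivity* states that $\|Q\|_{L^s}\le(s-1)^{j/2}\|Q\|$ for every $s\ge2$ and every polynomial $Q$ of degree at most $j$.

## 4 Approximating the Most Expected Winner

### 4.1 Problem Statement

**Definition 1.** A candidate $w$ is a *$(1-\varepsilon)$-approximate MEW* if $S(w)\ge(1-\varepsilon)\max_cS(c)$.

**Definition 2.** The *sharpness* of a rule $r$ is the least $\kappa\ge1$ such that
$$\bar k\,\bigl(r(k)-r(k+1)\bigr)\le\kappa\,r(k)\qquad\text{for all }1\le k<m.$$

| Rule | Score vector | Sharpness |
|---|---|---|
| plurality | $(1,0,\dots,0)$ | 1 |
| veto | $(1,\dots,1,0)$ | 1 |
| Borda | $(m-1,\dots,1,0)$ | 1 |
| Dowdall | $(1,1/2,\dots,1/m)$ | 1 |
| $k$-approval | $k$ ones, then zeros | $\min(k,m-k)$ |

### 4.2 Ranks and Expected Scores

As in [23], we reach expected scores through rank probabilities.

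**Theorem 1.** *Given a voter $(\mu,\nu)$ with $\|\mu\|_\infty\le L$ and rationals $\varepsilon,\eta\in(0,1/2]$, a deterministic algorithm computes numbers $\widehat F_c(k)$ such that, for all $c\in C$ and $1\le k<m$,*
$$(1-\varepsilon)\,F_c\bigl(k-\lfloor\varepsilon\bar k\rfloor\bigr)-\eta\ \le\ \widehat F_c(k)\ \le\ F_c(k)+\eta.$$
*Its running time is $\exp\bigl((\varepsilon^{-1}(1+L)\log(m/\eta))^{O(1)}\bigr)$.*

The shift in rank vanishes near both ends of the ranking, where plurality and veto assign their scores. The additive error can be made smaller than any nonzero score. Together, these facts give a purely multiplicative guarantee.

**Theorem 2.** *Given $n$ voters with arbitrary partial orders and means bounded by $L$, a rule of sharpness $\kappa$, and a rational $\varepsilon\in(0,1/2]$, a deterministic algorithm computes numbers $\widehat S(c)$ with*
$$(1-\varepsilon)S(c)\le\widehat S(c)\le(1+\varepsilon)S(c)\qquad\text{for all }c\in C,$$
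*and outputs a $(1-\varepsilon)$-approximate MEW. Its running time is*
$$n\cdot\exp\bigl((\varepsilon^{-1}\kappa(1+L)\log m)^{O(1)}\bigr).$$

In particular, for any partial order under uniform completion, the probability that a given candidate is first can be approximated within $1\pm\varepsilon$ in time $\exp((\varepsilon^{-1}\log m)^{O(1)})$. Reversing the order gives the same for the last position. These are the problems REP-$t$ and REP-$b$, whose exact versions are shown to be hard in [23].

## 5 Hardness of Sharp Rules

Theorem 2 is not efficient for a rule such as $\lfloor m/2\rfloor$-approval. The next result relates this gap to the derandomization of approximate counting.

**Theorem 3.** *Approximating $|\Omega(\nu)|$ within a factor $1\pm\varepsilon$ reduces, in deterministic time polynomial in $m$ and $1/\varepsilon$, to the following problem: given one partial order under uniform completion, a candidate, and an integer $k$, estimate the candidate's expected $k$-approval score within additive error $1/4$.*

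Removing $\kappa$ from Theorem 2 would therefore give a deterministic $(1\pm\varepsilon)$-approximation of the number of linear extensions in time $\exp(\operatorname{polylog}(m/\varepsilon))$. We know of no such algorithm, although Theorem 3 does not rule one out.

## 6 A Deterministic Solver

Fix $(\mu,\nu)$, $\varepsilon$, and $\eta$ as in Theorem 1. Let $p$ be the least even integer with $p\ge\log_2(8m^2/\eta)$, and put
$$q=2\lceil\ln m\rceil,\qquad R=\lceil4(L+\sqrt q)\rceil,\qquad \delta=\frac{\varepsilon^2}{64R},\qquad \rho=1-\frac{\delta^2}{16p}.$$
Then $\sigma^2=1-\rho^2$ lies between $\delta^2/(16p)$ and $\delta^2/(8p)$.

### 6.1 A Walk on Utilities

We replace the order constraints by penalties. For a weight $\beta$ and a step size $h$, let
$$V(x)=\tfrac12\|x-\mu\|_2^2+\tfrac\beta2\sum_{u\succ v}(x_v-x_u)_+^2,\qquad G(x)=x-h\nabla V(x).$$
Put $a=\sqrt{2h}$, $T=h^{-2}$, and $N=mT$. A vector $g\sim\gamma$, split into blocks $g_0,\dots,g_{T-1}\in\mathbb R^C$, drives the Langevin walk
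$$X_0=0,\qquad X_{t+1}=G(X_t)+a\,g_t.$$

**Lemma 1.** *One can compute integers $\beta$ and $1/a$, polynomially bounded in $m$, $1+L$, $1/\delta$, and $1/\eta$, such that $m^2\beta h\le1/2$ and some coupling of $X_T$ with $Z$ satisfies $\Pr(\|X_T-Z\|_\infty>\delta)\le\eta/2$.*

We replace $g$ by the members of a short list.

**Definition 3.** A finite multiset $\Xi\subset\mathbb Q^N$, with the uniform measure, is a *$D$-design* if all polynomials $P,Q$ of degree at most $D$ satisfy
$$|\mathbb E_\Xi[PQ]-\mathbb E_\gamma[PQ]|\le2^{-D}\|P\|\,\|Q\|.$$

**Lemma 2.** *A $D$-design can be listed deterministically in time $\exp((D+\log N)^{O(1)})$.*

For $x\in\mathbb R^C$, define the *rank of $c$ with margin $w$* as
$$\operatorname{rk}_w(c,x)=\#\{v\in C: x_c-x_v\le w\}.$$
If $x$ has no ties, then $\operatorname{rk}_0$ is the usual rank.

> **Algorithm 1: Deterministic rank estimation**
>
> **Input:** $(\mu,\nu)$, $\varepsilon$, $\eta$. **Output:** $\widehat F_c(k)$ for all $c,k$.
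>
> 1. Choose $\beta,h$ by Lemma 1 and $D$ by Lemma 4 below.
> 2. List a $D$-design $\Xi\subset\mathbb Q^N$.
> 3. For each $\xi=(\xi_0,\dots,\xi_{T-1})\in\Xi$, compute $Y_T$ from $Y_0=0$ and $Y_{t+1}=G(Y_t)+a\rho\,\xi_t$.
> 4. Return $\widehat F_c(k)$, the fraction of $\xi\in\Xi$ with $\operatorname{rk}_{4\delta}(c,Y_T)\le k$.

### 6.2 A Signed Coupling

Suppose we could write $g=\rho\xi+\sigma g'$, with $\xi$ uniform in $\Xi$ and $g'$ an independent Gaussian. The two walks would then differ only by a small independent noise. No such representation exists, since $\Xi$ has far too few points. We construct a linear functional that imitates one.

For a degree $d$, put $\Pi b=(U_\rho b)_{\le d}$. For a function $W$ on $\Xi\times\mathbb R^N$ that is square integrable in its second argument, define
$$\widetilde{\mathbb E}\,W=\mathbb E_{\xi\in\Xi}\Bigl[\bigl(\Pi\,W(\xi,\cdot)\bigr)(\xi)\Bigr].$$
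Below, $f$ and $f_i$ are functions of $\xi$, with norms taken under the uniform measure on $\Xi$. The functions $b$ and $b^{(i)}$ depend on $g$, with norms taken under $\gamma$.

**Lemma 3.** *Let $J,B\ge1$ and $\zeta\in(0,1/2]$. There are integers $d$ and $D\ge\max(d,J)$, polynomial in $1/\sigma$, $J$, and $\log(B/\zeta)$ and independent of $N$, such that every $D$-design has the following properties.*

*(a) $|\widetilde{\mathbb E}[fb]|\le2\|f\|\,\|b\|$.*

*(b) $\widetilde{\mathbb E}f=\mathbb E_\Xi f$ and $|\widetilde{\mathbb E}b-\mathbb E_\gamma b|\le\zeta\|b\|$.*

*(c) If $b$ does not depend on the $i$-th coordinate $g(i)$ of $g$, and $Q$ is a univariate polynomial of degree at most $J$, then*
$$\Bigl|\widetilde{\mathbb E}\bigl[fb\,Q(g(i))\bigr]-\widetilde{\mathbb E}\bigl[fb\,(U_\rho Q)(\xi(i))\bigr]\Bigr|\le\zeta\|f\|\,\|b\|\,\|Q\|.$$

*(d) If $W=\sum_{i=1}^Jf_i\,b^{(i)}$ is nonnegative everywhere, and all $f_i$ and $b^{(i)}$ have $L^4$ norm at most $B$, then $\widetilde{\mathbb E}W\ge-\zeta$.*

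Part (d) limits the number of products, but it places no limit on the complexity of their factors. Each factor may depend on the entire history of a walk. We can therefore apply (d) to one constraint and one time step at a time, and add up the results.

**Lemma 4.** *There is a $D=(\varepsilon^{-1}(1+L)\log(m/\eta))^{O(1)}$ such that, for every $D$-design and all $c,k,w$,*
$$\Pr\bigl(\operatorname{rk}_{w+2\delta}(c,X_T)\le k\bigr)\le\Pr\bigl(\operatorname{rk}_w(c,Y_T)\le k\bigr)+\eta/2.$$
*The same inequality holds with $X_T$ and $Y_T$ interchanged.*

### 6.3 From Utilities to Ranks

Two further facts are needed. Consecutive utilities are rarely very close, so a small margin changes ranks only slightly. Also, every feasible small set has a substantial chance of occupying an end of the ranking.

**Lemma 5.** *Let $Z$ be the utility vector of the voter $(\mu,\nu)$.*

*(a) Condition on any ranking in $\Omega(\nu)$, and let $z_1>\dots>z_m$ be the sorted utilities. Then $\Pr(z_i-z_{i+1}\le s)\le s\,\bar i\,R$ for all $s>0$ and $1\le i<m$.*

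*(b) If a set $U$ occupies the first $|U|$ ranks in some member of $\Omega(\nu)$, then it does so with probability at least $\frac14e^{-5|U|R^2}$. The same holds for the last $|U|$ ranks.*

Theorems 1 and 2 follow from these lemmas (Appendix A.6 and A.7).

## 7 Concluding Remarks

Under plurality, veto, and Borda, the expected scores over arbitrary partial orders can be approximated to any fixed relative accuracy in deterministic quasi-polynomial time. The result is theoretical. The exponent in the running time is large, and we report no experiments.

Several questions remain. We do not obtain polynomial time for fixed $\varepsilon$. Replacing $1/\varepsilon$ by $\log(1/\varepsilon)$ in the exponent would give a deterministic quasi-polynomial scheme for counting linear extensions, by multiplying the ratios in Example 1. Finally, our analysis does not cover Mallows, repeated insertion, or Plackett–Luce priors.

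## A Proofs

### A.1 Proof of Lemma 1

Let $\pi$ have density proportional to $e^{-V}$, and let $\gamma_\mu=\mathcal N(\mu,I)$. Conditioned on $K$, the law $\pi$ is the law of $Z$. We first bound $\pi(K^c)$.

Fix a linear extension, and let $z_v$ be $m$ minus the rank of $v$ in it. Then $z_u-z_v\ge1$ whenever $u\succ v$. If the largest violation $\max_{u\succ v}(x_v-x_u)_+$ is at most $s$, then $x\in K-sz$.

The map $x\mapsto x'=x+s(x-z)$ sends $K$ onto $K-sz$ and has Jacobian $(1+s)^m$. It also satisfies
$$\|x'-\mu\|_2^2\ge\|x-\mu\|_2^2+2s\langle x-\mu,x-z\rangle\ge\|x-\mu\|_2^2-\tfrac s2\|z-\mu\|_2^2.$$
Hence $\gamma_\mu(K-sz)\le e^{As}\gamma_\mu(K)$, where $A=m+\|z-\mu\|_2^2/4$. Integrating over the size of the largest violation gives, for $\beta\ge A^2$,
$$\frac{\pi(K^c)}{\pi(K)}\le\int_0^\infty\beta s\,e^{-\beta s^2/2}\bigl(e^{As}-1\bigr)\,ds=O(A/\sqrt\beta).$$
A polynomially bounded $\beta$ makes this at most $\eta/4$.

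We next use the following result [7, Theorem 1]. If $V$ is 1-strongly convex on $\mathbb R^m$, its gradient is $M$-Lipschitz, and $h\le2/(1+M)$, then the 2-Wasserstein distance satisfies
$$W_2(X_T,\pi)\le(1-h)^T\,W_2(X_0,\pi)+2M\sqrt{hm}.$$
Here we may take $M=1+\beta m$. The minimizer $x^*$ of $V$ has $\|x^*\|_2\le\|\nabla V(0)\|_2\le L\sqrt m$. Also, $\mathbb E_\pi\|x-x^*\|_2^2\le\mathbb E_\pi\langle x-x^*,\nabla V(x)\rangle=m$. Thus
$$W_2(X_T,\pi)\le e^{-1/h}(L+1)\sqrt m+2M\sqrt{hm}.$$
An inverse polynomial $h$ with $m^2\beta h\le1/2$ makes this at most $\delta\sqrt\eta/2$. By Markov's inequality, $X_T$ can then be coupled to lie within $\delta$ of a sample from $\pi$, except with probability $\eta/4$. That sample can be coupled to equal $Z$, except with probability $\eta/4$. ∎

### A.2 Proof of Lemma 2

This is the standard construction of bounded independence. Split the real line into $2^\ell$ intervals of equal Gaussian measure. Represent each interval by its endpoint nearest to zero, rounded to $\ell$ binary places. Replacing a Gaussian by its representative changes it by $2^{-\Omega(\ell)}$ in $L^2$. By Cauchy–Schwarz, each of its first $2D$ moments changes by at most $(2D)^{O(D)}2^{-\Omega(\ell)}$.

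Index the representatives by the field $\mathbb F_{2^\ell}$. Let $\Xi$ consist of the evaluations, at $N$ fixed distinct field elements, of all polynomials of degree less than $2D$. Any $2D$ coordinates are then independent.

Consider the Gram matrix under $\Xi$ of the orthonormal Hermite polynomials of degree at most $D$. Each entry is a product of at most $2D$ univariate expectations, so it is within $(2D)^{O(D)}2^{-\Omega(\ell)}$ of the corresponding entry of the identity. The matrix has at most $(N+1)^D$ rows. A suitable $\ell=O(D\log(2DN))$ therefore brings it within $2^{-D}$ of the identity in operator norm. The list has $2^{2D\ell}$ members. ∎

### A.3 Proof of Lemma 3

We repeatedly use that $\mathbb E_\Xi Q^2\le2\|Q\|^2$ when $\deg Q\le D$. Put
$$\Gamma=\Bigl\lceil\frac{24J^2B^3}{\zeta}\Bigr\rceil,\qquad \lambda=\frac{\zeta}{20J\Gamma^2(2\Gamma^2)^{2J}},\qquad \ell=\ln\frac1\lambda\ge2,\qquad \Lambda=\frac{e\sqrt\ell}{\sigma}.$$
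We begin with (d).

**Step 1: the square root of a smoothed function is nearly of low degree.** Let $b:\mathbb R^N\to[0,1]$ be measurable. Set
$$b'=\lambda+(1-\lambda)b,\qquad \Psi=U_\rho b',\qquad \psi=\sqrt\Psi.$$
Then $\lambda\le\Psi\le1$. With $\mathrm{He}_k$ the $k$-th Hermite tensor,
$$\nabla^k\Psi(x)=(\rho/\sigma)^k\,\mathbb E_g\bigl[b'(\rho x+\sigma g)\,\mathrm{He}_k(g)\bigr].$$

We argue as in the level-$k$ inequalities [21]. For a tensor $A$ of unit Hilbert–Schmidt norm, $\langle A,\mathrm{He}_k\rangle$ has degree $k$ and $L^2$ norm at most $\sqrt{k!}$. Apply Hölder's inequality with exponents $\ell/(\ell-1)$ and $\ell$, and then hypercontractivity. Since $b'\le1$ and $\Psi^{-1/\ell}\le e$, we obtain for $k\ge1$
$$\|\nabla^k\Psi\|_{HS}\le\sigma^{-k}\,\Psi^{1-1/\ell}\,\ell^{k/2}\sqrt{k!}\le\Psi\,\Lambda^k\,k!.$$

The $i$-th derivative of the square root at $\Psi$ has absolute value at most $i!\,\Psi^{1/2-i}$. The Faà di Bruno formula, a sum over the set partitions $\mathcal P$ of $\{1,\dots,k\}$, gives
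$$\|\nabla^k\psi\|_{HS}\le\Lambda^k\sum_{\mathcal P}|\mathcal P|!\prod_{I\in\mathcal P}|I|!=\Lambda^k\,2^{k-1}k!.$$
The last sum counts orderings of $k$ items cut into consecutive nonempty blocks.

Now $\mathbb E_\gamma\|\nabla^k\psi\|_{HS}^2=\sum_jk!\binom jk\|\psi_j\|^2$. Hence $\|\psi_j\|^2\le(4\Lambda^2k^2/j)^k$ for $1\le k\le j$. Take $k=\lfloor\sqrt j/(2e\Lambda)\rfloor$, and use $\|\psi\|\le1$ if this is zero. We obtain
$$\|\psi_j\|\le\exp\bigl(1-\sqrt j/(2e\Lambda)\bigr).\tag{1}$$

**Step 2: $\Pi b$ is nearly nonnegative on $\Xi$.** By (1), some $d=\Lambda^{O(1)}$, independent of $b$, satisfies $\rho^d\le\lambda$ and $\sum_{j>d}\|\psi_j\|\le\lambda$. Let $P=\psi_{\le d}$, so that $\|P\|\le1$.

Hölder's inequality with exponents $2+1/j$ and $2+4j$, followed by hypercontractivity, gives
$$\|P\psi_j\|\le(1+1/j)^{j/2}(1+4j)^{d/2}\|\psi_j\|\le2(5j)^{d/2}\|\psi_j\|.$$
By (1) again, some $d'=\Lambda^{O(1)}$ with $d'\ge d$, independent of $b$, satisfies $\sum_{j>d'}\|P\psi_j\|\le\lambda$. Set
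$$D=d+d'+J+\lceil\log_2(1/\zeta)\rceil.$$

The polynomial
$$\Pi b'-P\psi_{\le d'}=(\Pi b'-\Psi)+\psi(\psi-P)+P(\psi-\psi_{\le d'})$$
has degree at most $D$. Each term on the right has norm at most $\lambda$, where the middle term uses $\psi\le1$. The mean absolute value of this polynomial on $\Xi$ is therefore at most $5\lambda$.

Moreover, $P\psi_{\le d'}=P^2+P(\psi_{\le d'}-P)$. By Cauchy–Schwarz on $\Xi$, the last term has mean absolute value at most $2\lambda$. Since $P^2\ge0$, the negative part of $\Pi b'$ has mean at most $7\lambda$ on $\Xi$. As $\Pi b'=\lambda+(1-\lambda)\Pi b$, the negative part of $\Pi b$ has mean at most $10\lambda$. Consequently,
$$\widetilde{\mathbb E}[\mathbf 1_E(\xi)\mathbf 1_{E'}(g)]\ge-10\lambda\qquad\text{for all events }E,E'.\tag{2}$$

**Step 3: short sums of products.** Partition $[-\Gamma,\Gamma)^J$ into $(2\Gamma^2)^J$ cubes of side $1/\Gamma$. In each cube met by the range of $(f_1,\dots,f_J)$, choose one point of that range. Define $(\hat f_1,\dots,\hat f_J)$ by rounding to the chosen point, and set it to zero outside the box. Define the $\hat b^{(i)}$ in the same way.

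Then $\widehat W=\sum_i\hat f_i\hat b^{(i)}$ is a combination of at most $(2\Gamma^2)^{2J}$ products of indicators. Its coefficients are values of $W$, and they lie in $[0,J\Gamma^2]$. By (2), $\widetilde{\mathbb E}\widehat W\ge-\zeta/2$.

Each of the two vectors leaves the box with probability at most $JB^4/\Gamma^4$. By Hölder's inequality, rounding changes each factor by at most $1/\Gamma+J^{1/4}B^2/\Gamma\le2JB^2/\Gamma\le1$ in $L^2$. Part (a), proved next, gives
$$|\widetilde{\mathbb E}W-\widetilde{\mathbb E}\widehat W|\le12J^2B^3/\Gamma\le\zeta/2.$$
This proves (d).

**Step 4: the remaining parts.** Part (a) is Cauchy–Schwarz on $\Xi$, with $\|\Pi b\|\le\|b\|$. For (b), use $\Pi1=1$, $\mathbb E_\gamma\Pi b=\mathbb E_\gamma b$, and Definition 3.

For (c), the functions $b$ and $Q$ depend on disjoint coordinates, so
$$\Pi b\cdot U_\rho Q-\Pi(bQ)=\sum_{j\le d,\ j+l>d}\rho^{j+l}\,b_jQ_l.$$
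The summands are orthogonal. This polynomial thus has norm at most $\rho^d\|b\|\|Q\|$, and its degree is at most $D$. Cauchy–Schwarz and $2\rho^d\le\zeta$ finish the proof. ∎

### A.4 Proof of Lemma 4

Let $\theta=m^2\beta h/(1-h)\le1$. For each of the $m^2$ ordered pairs $(u,v)$, define
$$G_{uv}(x)=x+\theta\,(x_v-x_u)_+\,(e_u-e_v)\quad\text{if }u\succ v,$$
and $G_{uv}(x)=x$ otherwise. Here $e_u$ is a coordinate vector. Then
$$G(x)=h\mu+\frac{1-h}{m^2}\sum_{u,v}G_{uv}(x).$$
Each $G_{uv}$ acts on at most two coordinates. It is continuous and piecewise linear, with doubly stochastic Jacobians, so it is nonexpansive in $\ell_p$ and in $\ell_\infty$.

**Parameters for Lemma 3.** Every nonnegative function used below is a sum of at most $J=4(p+1)^2$ products. Each factor is bounded by a coefficient of size $m(p/\delta)^{O(p)}$ times a monomial of degree at most $p$. The variables of these monomials are noise coordinates, coordinates of the walks, and coordinates of their images under $G$, the $G_{uv}$, or the average of the $G_{uv}$.

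These variables are bounded by $TL+\|g\|_1$ or by $TL+\|\xi\|_1$. Since $D\ge J\ge2p$, both bounds have $L^{4p}$ norm at most $N(L+4\sqrt p)$. We may therefore take $B=(Np(1+L)/\delta)^{O(p)}$. We choose $\zeta$ at the end.

Let $\Phi_t=\sum_{i\in C}\widetilde{\mathbb E}\,(X_{t,i}-Y_{t,i})^p$. We bound $\Phi_{t+1}$ in terms of $\Phi_t$.

**Step 1: the drift.** Write
$$\Delta=X_t-Y_t,\qquad \Delta^{uv}=G_{uv}(X_t)-G_{uv}(Y_t),\qquad \bar\Delta=m^{-2}\sum_{u,v}\Delta^{uv}.$$
Nonexpansiveness and the convexity of $y\mapsto y^p$ give the pointwise inequalities
$$(\Delta^{uv}_u)^p+(\Delta^{uv}_v)^p\le\Delta_u^p+\Delta_v^p,\qquad\quad \bar\Delta_i^p+p\,\bar\Delta_i^{p-1}(\Delta_i^{uv}-\bar\Delta_i)\le(\Delta_i^{uv})^p.$$
By Lemma 3(d), each holds under $\widetilde{\mathbb E}$ up to an error $\zeta$. Average the second over $(u,v)$, which cancels its middle term. Then sum over $i$ and apply the first. We obtain
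$$\sum_i\widetilde{\mathbb E}\,\bar\Delta_i^p\le\Phi_t+(m+1)\zeta.\tag{3}$$

**Step 2: the noise.** We have $X_{t+1,i}-Y_{t+1,i}=b-f+a\,g_{t,i}$, where $b=G(X_t)_i$ and $f=Y_{t+1,i}$. The function $b$ does not depend on $g_{t,i}$, and
$$b-f+a\rho\,\xi_{t,i}=(1-h)\bar\Delta_i.$$
Expand the $p$-th power into $3^p$ products and apply Lemma 3(c) to each. With $g'$ a fresh scalar Gaussian,
$$\widetilde{\mathbb E}\,(X_{t+1,i}-Y_{t+1,i})^p\le\widetilde{\mathbb E}\,\mathbb E_{g'}\bigl((1-h)\bar\Delta_i+a\sigma g'\bigr)^p+3^pB^3\zeta.\tag{4}$$
This step needs no independence between $\xi_t$ and $Y_t$.

For every real $y$,
$$\mathbb E_{g'}\bigl((1-h)y+a\sigma g'\bigr)^p\le\bigl((1-h)^2y^2+2hp\sigma^2\bigr)^{p/2}\le(1-h)y^p+h(2p\sigma^2)^{p/2}.$$
The first inequality follows termwise from $\binom p{2l}(2l-1)!!\le\binom{p/2}lp^l$. The second follows from $(1-h)^2\le1-h$ and convexity.

Substitute $y=\bar\Delta_i$ and apply Lemma 3(d). Since $2p\sigma^2\le\delta^2/4$, inequalities (3) and (4) give
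$$\Phi_{t+1}\le(1-h)\Phi_t+hm(\delta/2)^p+4m3^pB^3\zeta.$$
Starting from $\Phi_0=0$, we conclude that
$$\Phi_T\le m(\delta/2)^p+4m3^pB^3\zeta/h.\tag{5}$$

**Step 3: ranks.** Write $X=X_T$, $Y=Y_T$, and $\Delta=X-Y$. Define
$$\chi_v=\mathbf 1[X_c-X_v\le w+2\delta],\qquad \chi'_v=\mathbf 1[Y_c-Y_v\le w].$$
Let $E$ be the event $\sum_v\chi_v\le k$, let $E'$ be the event $\sum_v\chi'_v\le k$, and put $I=\mathbf 1_E(1-\mathbf 1_{E'})$. Pointwise,
$$I\le I\Bigl(\sum_v\chi'_v-\sum_v\chi_v\Bigr),\qquad\quad I(\chi'_v-\chi_v)\le\delta^{-p}(\Delta_c^p+\Delta_v^p).$$
The first inequality involves only three products, because each sum is a single function of $\xi$ or of $g$. The second holds because its left side is positive only if $\Delta_c-\Delta_v>2\delta$.

Apply Lemma 3(d) to these inequalities. Applied to each $\Delta_v^p\ge0$, it also gives $\widetilde{\mathbb E}\Delta_c^p\le\Phi_T+m\zeta$. Therefore
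$$\widetilde{\mathbb E}I\le\delta^{-p}\bigl((m+1)\Phi_T+m^2\zeta\bigr)+(m+1)\zeta.$$
Finally, $\mathbf 1_E-\mathbf 1_{E'}\le I$. Parts (b) and (d) of Lemma 3, together with (5), yield
$$\Pr(E)-\Pr(E')\le\widetilde{\mathbb E}I+2\zeta\le2m^22^{-p}+O\bigl(m^23^pB^3\zeta/(h\delta^p)\bigr).$$

The first term is at most $\eta/4$. Choose $\zeta$ so that the second is at most $\eta/4$ too. The quantities $1/\sigma$, $J$, and $\log(B/\zeta)$ are then polynomial in $\varepsilon^{-1}(1+L)\log(m/\eta)$, and hence so is $D$. Step 3 applies unchanged when $X$ and $Y$ are interchanged. ∎

### A.5 Proof of Lemma 5

Consider any partial order on at most $m$ items, with means bounded by $L$, and let $Z$ be its conditioned utility vector. Let $\mathbf v$ be a locally Lipschitz vector field that is tangent to every facet of the cone, and suppose that $\mathbf v$ and its derivative grow at most polynomially. The divergence theorem gives
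$$\mathbb E\operatorname{div}\mathbf v(Z)=\mathbb E\langle\mathbf v(Z),Z-\mu\rangle.\tag{6}$$

The field $\mathbf v(x)_u=x_u^{q-1}$ is tangent to each facet $x_u=x_v$. Let $y^q$ be the average of $\mathbb EZ_u^q$ over the items. By (6) and Hölder's inequality, $y^q\le Ly^{q-1}+(q-1)y^{q-2}$, so $y\le L+\sqrt q$. Hence
$$\mathbb E\|Z\|_\infty\le m^{1/q}y\le R/2.\tag{7}$$
It follows that $\mathbb E\|Z-\mu\|_\infty\le R$ and $\Pr(\|Z\|_\infty\le R)\ge1/2$.

(a) Conditioning on a ranking is the case of a total order. Let $\mathbf v$ equal $\min(z_i-z_{i+1},s)$ on the top $i$ coordinates and zero on the others. This field is tangent to all facets, and its divergence is $\mathbf 1[z_i-z_{i+1}<s]$ almost everywhere. Thus (6) bounds the required probability by $siR$. The field equal to $-\min(z_i-z_{i+1},s)$ on the bottom $m-i$ coordinates gives the bound $s(m-i)R$.

(b) Let $K'\supseteq K$ impose only the constraints inside $U$ and those inside $C\setminus U$. The part of $K'$ in which $U$ occupies the top ranks is contained in $K$. It therefore suffices to bound the probability of this event conditioned on $K'$, where the two groups of utilities are independent.

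By (7), each group lies in $[-R,R]$ with probability at least $1/2$. Adding $2R$ to all coordinates in $U$ preserves the constraints inside $U$. On $[-R,R]^U$, this shift multiplies the density by at least
$$e^{-|U|(2R(R+L)+2R^2)}\ge e^{-5|U|R^2}.$$
So, with probability at least $\frac14e^{-5|U|R^2}$, all utilities in $U$ are at least $R$ and all others are at most $R$. Ties have probability zero. The statement for the last ranks is symmetric. ∎

### A.6 Proof of Theorem 1

Changing a vector by at most $\delta$ in each coordinate changes each pairwise difference by at most $2\delta$. Lemmas 1 and 4 therefore give
$$\Pr\bigl(\operatorname{rk}_{8\delta}(c,Z)\le k\bigr)-\eta\ \le\ \widehat F_c(k)\ \le\ \Pr\bigl(\operatorname{rk}_0(c,Z)\le k\bigr)+\eta.$$
The right side is $F_c(k)+\eta$.

For the left side, condition on a ranking in which $c$ has rank $j\le k-\lfloor\varepsilon\bar k\rfloor$, and put $l=k+1-j>\varepsilon\bar k$. If $\operatorname{rk}_{8\delta}(c,Z)>k$, then $z_j-z_{k+1}\le8\delta$. In that case, at least half of the $l$ gaps $z_i-z_{i+1}$ with $j\le i\le k$ are at most $16\delta/l$.

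These indices satisfy $\bar i\le\bar k+l$. By Lemma 5(a) and Markov's inequality, the conditional probability of this event is at most
$$\frac2l\cdot l\cdot\frac{16\delta}{l}\,(\bar k+l)R\le32\,\delta R\,(1+1/\varepsilon)\le\varepsilon.$$
Summing over the rankings proves the lower bound.

The algorithm uses exact rational arithmetic. The map $G$ is piecewise linear with fixed rational coefficients, so bit lengths grow only linearly with $t$. The running time follows from Lemmas 1, 2, and 4. ∎

### A.7 Proof of Theorem 2

Scores are nonnegative and add over voters, so it suffices to treat one voter. Fix $c$, and let $j_0$ be its best possible rank, which is one plus the number of its ancestors. Write $\omega_k=r(k)-r(k+1)$ and $H=\sum_{i\le m}1/i$.

Run Theorem 1 with accuracy $\varepsilon'=\varepsilon/(4\kappa H)$ and an error $\eta$ chosen below. The true score and our estimate are
$$S=r(m)+\sum_{j_0\le k<m}\omega_kF_c(k),\qquad \widehat S=r(m)+\sum_{j_0\le k<m}\omega_k\widehat F_c(k).$$
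The upper bound of Theorem 1 gives $\widehat S\le S+\eta\,r(j_0)$.

Now replace $F_c(k)$ by $F_c(k-\lfloor\varepsilon'\bar k\rfloor)$ in the formula for $S$. The coefficient $r(j)$ of $\Pr(c\to j)$ loses the terms $\omega_k$ with $1\le k+1-j\le\varepsilon'\bar k$. For these $k$,
$$\omega_k\le\frac{\kappa\,r(k)}{\bar k}\le\frac{\varepsilon'\kappa\,r(j)}{k+1-j}.$$
The loss is thus at most $\varepsilon'\kappa H\,r(j)=\varepsilon\,r(j)/4$. The lower bound of Theorem 1 now gives $\widehat S\ge(1-\varepsilon/2)S-\eta\,r(j_0)$.

To absorb the additive errors, let $k_0=\lceil2\kappa\rceil$. We claim that
$$S\ge\tfrac14\exp(-5k_0R^2-4\kappa H)\,r(j_0).\tag{8}$$

If $j_0\le k_0$, apply Lemma 5(b) to the set consisting of $c$ and its ancestors. When this set is on top, $c$ has rank $j_0$, and (8) follows.

Otherwise, let $j_1=\max(j_0,m-k_0)$. For $j_0\le k<j_1$ we have $\bar k\ge2\kappa$, so
$$r(k+1)\ge(1-\kappa/\bar k)\,r(k)\ge e^{-2\kappa/\bar k}\,r(k).$$
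Since $\sum_k1/\bar k\le2H$, this gives $r(j_1)\ge e^{-4\kappa H}r(j_0)$. Take a linear extension with $c$ at rank $j_0$, and let $U$ be its last $m-j_1\le k_0$ candidates. When $U$ is at the bottom, $c$ has rank at most $j_1$. Lemma 5(b) again gives (8).

By (8), some $\eta$ with $\log(1/\eta)=O(\kappa R^2+\log(1/\varepsilon))$ ensures $\eta\,r(j_0)\le\varepsilon S/2$. This proves the score guarantee within the stated time. To find a $(1-\varepsilon)$-approximate MEW, run the procedure with $\varepsilon/2$ and output a candidate that maximizes $\widehat S$. ∎

### A.8 Proof of Theorem 3

Let $c$ be an undominated candidate in $\nu$, and let
$$\alpha=\Pr(c\to1)=|\Omega(\nu-c)|/|\Omega(\nu)|.$$
Moving $c$ to the top is an at most $m$-to-one map on $\Omega(\nu)$, so $\alpha\ge1/m$. If $c$ is the only undominated candidate, then $\alpha=1$. Otherwise, the same argument gives $1-\alpha\ge1/m$.

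By deleting undominated candidates one at a time, it suffices to estimate $\alpha$ in the second case within relative error $\varepsilon/(4m)$.

**Construction.** Take $M$ disjoint copies of $\nu$ and a chain of $A$ new candidates. Let $x$ be the last candidate of the chain, and require $x$ to precede every copy of $c$.

Let $y_j$ be the probability that the first $j$ entries of a uniform linear extension of the $M$ copies contain no copy of $c$. Counting the ways to insert the chain gives
$$\Pr(x\to A+j)\ \propto\ \binom{A-1+j}{j}\,y_j.$$
We compare these weights with $\binom{A-1+j}j(1-\alpha)^j$. The latter have total $\alpha^{-A}\ge1$. After normalization, they give $A+j$ the law of a sum of $A$ independent geometric variables of mean $1/\alpha$.

**Comparison.** A uniform extension of the copies consists of independent uniform extensions of each copy, merged by an independent uniform shuffle. Let $l_j\ge j/m$ be the number of copies represented among the first $j$ entries. Then
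$$(1-\alpha)^j\Pr(l_j=j)\le y_j\le\mathbb E(1-\alpha)^{l_j}\le e^{-j/m^2}.$$
For either family of weights, the total over $j>j^*$ is therefore at most
$$e^{-j^*/(2m^2)}\bigl(1-e^{-1/(2m^2)}\bigr)^{-A}\le e^{-j^*/(2m^2)}(4m^2)^A.$$
Choose $j^*=O(Am^2\log m)$ to make this at most $0.01$, and set $M=100\,m\,(j^*)^2$.

Given the preceding entries, each of the first $j$ entries comes from an already represented copy with probability at most $j/M$. Since $1-\alpha\ge1/m$, for $j\le j^*$ we have
$$0.99\le1-j^2/M\le\frac{y_j}{(1-\alpha)^j}\le\mathbb E\,m^{j-l_j}\le(1+mj/M)^j\le1.02.$$

By Chebyshev's inequality, the sum of the geometric variables lies in the interval $(1\pm10/\sqrt A)A/\alpha$ with probability at least $0.99$. The rank of $x$ thus falls outside this interval with probability at most $(1.02\cdot0.01+0.01)/0.98<0.03$.

**Reading off $\alpha$.** The expected $k$-approval score of $x$ is $F_x(k)$. Query it for every $k$, and take the first $k$ whose estimate is at least $1/2$. This $k$ lies in the interval above, so $A/k$ estimates $\alpha$ within relative error $O(1/\sqrt A)$. A suitable $A=O(m^2/\varepsilon^2)$ completes the reduction. ∎
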